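# Strongly Tail-Optimal Scheduling Without Tuning in the M/G/1 under Cramér's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an M/G/1 queue satisfying Cramér's condition, such as any stable queue with class I job sizes. Good scheduling policies have response time tails of order $e^{-\gamma t}$, and they compete on the *tail constant* $\limsup_{t\to\infty}e^{\gamma t}\mathbf P[T>t]$. Policies that minimize this constant are now known, but they must be tuned to the arrival rate and the job size distribution. We ask whether the tuning is necessary.

In this paper, we show that it is not. We give one preemptive policy, *AutoBoost*, that attains the optimal tail constant in every such queue. Each job may carry a real-valued label, such as its exact size, a prediction of unknown quality, or a constant. AutoBoost is not told the arrival rate, the size distribution, or what the labels mean, and it forgets everything whenever the queue empties. Yet it matches the best policy that sees the same labels and knows the whole model. The data it sees during the busy periods that matter are biased, and the key step is to invert this bias. We also exhibit two light-tailed queues violating Cramér's condition for which no non-idling policy that forgets in this way is optimal in both.

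## 1 Introduction, background, and key ideas

Operators of queueing systems care about how often a job's response time $T$ is very large. For light-tailed job sizes, the traditional advice was to use First-Come First-Served (FCFS), which needs no knowledge of the workload. Recent policies have better tails than FCFS, but they are computed from a model of the workload. This paper asks how much of their advantage depends on having that model.

### 1.1 Background on tail constants and tuning

Consider an M/G/1 with arrival rate $\lambda$. Each job has a size $S$ and a *label* $L$, and the scheduler sees only the label. Assume Cramér's condition (Definition 2.1), under which the best possible decay rate $\gamma>0$ solves
$$\gamma=\lambda(\mathbf E[e^{\gamma S}]-1).\tag{1.1}$$
We call a policy $\pi$ *strongly tail-optimal* if it minimizes $C_\pi=\limsup_{t\to\infty}e^{\gamma t}\mathbf P[T_\pi>t]$.

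Nudge [8] was the first policy shown to have a smaller constant than FCFS. Yu and Scully [18] then found the optimum for known sizes. Their policy, $\gamma$-Boost, subtracts from each job's arrival time the *boost*
$$b_\gamma(l)=\frac1\gamma\log\frac{\mathbf E[e^{\gamma S}\mid L=l]}{\mathbf E[e^{\gamma S}\mid L=l]-1}\tag{1.2}$$
and serves jobs in the resulting order. Harlev, Yu, and Scully [9] found the optimum for unknown and partially known sizes, using a Gittins index that changes a job's boost as it is served. Later work replaces arrival times by arrival counts [6] and applies boosts to language model serving [11].

The optimal policies need $\gamma$. Unless sizes are known, they also need the law of $S$ given $L$.

Wierman and Zwart [17] studied *non-learning* policies, which are given no model and carry nothing from one busy period to the next. They showed that no such policy is even weakly tail-optimal for both light and heavy tails (see also [12]). Their theorem does not address constants within the light-tailed case, which leaves a question:

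> *Can a single non-learning policy attain the optimal tail constant in every queue satisfying Cramér's condition?*

### 1.2 Obstacle: long busy periods supply misleading data

Large response times occur in long busy periods, and a long busy period contains plenty of data. One might therefore try estimating (1.1) and (1.2) from the jobs completed so far.

But these jobs are not typical. A large backlog builds up through a stretch of *exponentially tilted* input [1, 2], in which jobs of size $s$ arrive $e^{\gamma s}$ times as often as usual. These are the jobs that the server completes while a badly delayed job waits. The ordinary jobs arriving behind it have not been served, so their sizes are hidden.

The scheduler thus sees a queue with load above $1$, for which (1.1) has no positive root. Even being told $\gamma$ does not fix the estimate of (1.2). Suppose there are two labels with equal values of $\mathbf E[e^{\gamma S}\mid L]$, only one of which has a deterministic size. The observed averages of $e^{\gamma S}$ approach $\mathbf E[e^{2\gamma S}\mid L]/\mathbf E[e^{\gamma S}\mid L]$, and these differ between the labels. The resulting boosts are unequal. By [18, Theorem 3.1] and Jensen's inequality, they are strictly worse than FCFS.

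### 1.3 Learning from history: a natural but limited workaround

One can instead collect data over many busy periods. Yu and Scully suggest measuring $\gamma$ this way. For mean response time, there are guarantees for policies built from independent size samples [14] and for policies given size estimates of bounded error [15].

Learning from history presumes that old data describe the present workload. It also does not tell us whether the model is *needed*. A guarantee for a non-learning policy applies to each busy period separately. It holds in the very first one, and it survives changes of workload between busy periods.

### 1.4 Our answer: AutoBoost

AutoBoost divides the arrivals of a busy period into *blocks* of doubling duration and serves the blocks in order. When it reaches a block that began at time $\tau$, it has completed the earlier jobs, so it knows their sizes $s_i$. It finds the positive root $\hat\gamma$ of
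$$\sum_i\bigl(1-e^{-\hat\gamma s_i}\bigr)=\hat\gamma\tau.$$
It then uses $\hat\gamma$ to score a menu of boost functions, and it runs the best one within the block.

We prove that under Cramér's condition, AutoBoost is strongly tail-optimal for every joint law of label and size (Theorem 5.1). This has three consequences for scheduling with predictions in such queues.

- If the labels determine the sizes, even through an unknown function, AutoBoost attains the known-size optimum of [18].
- Whatever the labels are, it does at least as well as every policy that ignores them, including FCFS.
- In all cases, it does as well as a scheduler that knows exactly how the predictions err.

These statements concern the tail constant only. We make no claim about performance at a fixed threshold $t$.

### 1.5 Key idea: write the optimum in terms of the misleading data

Let $\tilde\lambda$ and $\tilde{\mathbf E}$ denote the arrival rate and expectation for the tilted input. The tilt that biases the data has the same exponent $\gamma$ that appears in the optimal policy, so the two cancel. Equations (1.1) and (1.2) become
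$$\gamma=\tilde\lambda\,\tilde{\mathbf E}[1-e^{-\gamma S}],\qquad b_\gamma(l)=-\frac1\gamma\log\tilde{\mathbf E}[1-e^{-\gamma S}\mid L=l].$$
Both right-hand sides are averages of *bounded* functions over the very data the scheduler sees. The tail constant of any bounded boost function can be rewritten in the same way, and this gives AutoBoost its score.

### 1.6 Technical challenge: analyzing a policy that keeps changing

The analysis in [18] studies a fixed boost function in steady state. Our boost function is correlated with the backlog, and it changes at block boundaries. Its range must also grow without bound, which makes rare estimation errors increasingly costly.

We therefore count late jobs block by block within one busy period. After a change of measure, each block's count becomes a difference of two terms, and the sum nearly telescopes. Only the block in which the backlog passes level $t$ contributes in the limit.

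### 1.7 Contributions

- (Section 2) We define AutoBoost, a single non-learning policy.
- (Section 3) Under Cramér's condition, we bound the tail constant of policies that choose a new boost function for each block (Theorem 3.1).
- (Section 4) Under the same condition, we derive the benchmark that no tuned policy can beat (Theorem 4.1). This is a version of the result of [9] for arbitrary label-size laws, proved here for completeness.
- (Section 5) We prove that AutoBoost meets this benchmark (Theorem 5.1).
- (Section 6) We show that Cramér's condition cannot be weakened to the existence of an exponential moment (Theorem 6.1).

## 2 System model and the AutoBoost policy

Jobs arrive in a Poisson process of rate $\lambda$. Their label-size pairs are i.i.d. copies of $(L,S)\in\mathbb R\times(0,\infty)$, and $\rho=\lambda\mathbf E[S]<1$. Labels in any standard Borel space can be encoded as real numbers. Known sizes correspond to $L=S$, and unlabeled jobs to $L=0$. Let $\psi(\theta)=\lambda(\mathbf E[e^{\theta S}]-1)$.

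**Definition 2.1.** The queue satisfies *Cramér's condition* if $\psi(\gamma)=\gamma$ for some $\gamma>0$ and $\psi$ is finite in a neighborhood of $\gamma$.

This holds at every load $\rho<1$ for the class I distributions of [18]. We assume it everywhere except in Section 6, and we write $M=\mathbf E[e^{\gamma S}]=1+\gamma/\lambda$.

### 2.1 Asymptotic tails

Let $W$ be the stationary work under a non-idling policy. There are constants $C_W>0$ and $\eta\in(0,\gamma)$ such that $\psi(\gamma+\eta)<\infty$ and
$$e^{\gamma y}\mathbf P[W>y]=C_W+O(e^{-\eta y})\qquad(y\to\infty).$$
This is the Cramér–Lundberg approximation with exponential remainder. The left side solves a renewal equation with density $\lambda e^{\gamma x}\mathbf P[S>x]$ and an exponentially small forcing term. That density has an exponential moment, so the key renewal theorem holds with an exponential rate [3, Section VII.2].

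It follows that $\phi(y)=e^{\gamma y}\mathbf E[(W-y)^+]$ is bounded, and that for some constant $c$ and all real $y$,
$$|\phi(y)-C_W/\gamma|\le ce^{-\eta y},\qquad\phi(y)\le ce^{\eta y}.\tag{2.1}$$

### 2.2 Scheduling model and what the scheduler knows

Service is preempt-resume, and policies may randomize. We consider policies whose schedules are jointly stationary with the input, and $T_\pi$ denotes the response time of a typical job.

Sizes are visible only through labels and service. Formally, suppose one job's size is raised from $s$ to $s'$ while its label and all other randomness stay fixed. Then the schedule must not change until that job has received $s$ units of service. Subject to this rule, a policy may use the model, the entire past, and even future arrival times and labels.

**Definition 2.2.** A policy is *strongly tail-optimal* in a given queue if it minimizes $C_\pi=\limsup_{t\to\infty}e^{\gamma t}\mathbf P[T_\pi>t]$ over all these policies. A policy is *non-learning* if it is non-idling, is the same rule in every queue, and uses only observations from the current busy period and fresh randomness.

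A strongly tail-optimal $\pi$ satisfies the criterion of Boxma and Zwart [5], namely $\limsup_t\mathbf P[T_\pi>t]/\mathbf P[T_{\pi'}>t]\le1$, against every $\pi'$ whose tail constant is a true limit.

### 2.3 Defining AutoBoost

View a job of size $s$ as a continuum of *pieces* $x\in(0,s]$, served in increasing order. A *boost function* is a measurable function $b(l,x)\ge0$ that is nonincreasing and left-continuous in $x$. Piece $x$ of a job with label $l$ and arrival time $a$ has *boosted arrival time* $a-b(l,x)$.

The *Boost* policy preemptively serves the job whose next piece has the earliest boosted arrival time, breaking ties by arrival order. We run it only with step functions of $x$. The family comes from [18], and boosts that change during service come from [9].

The *crossing work* $V_b$ is the amount of work that arrives after time $0$ with boosted arrival time at most $0$. Each job contributes an initial interval of its pieces, so the exponential formula for Poisson processes gives
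$$\log\mathbf E[e^{\gamma V_b}]=\lambda\int_0^\infty\mathbf E\int_0^S\gamma e^{\gamma x}\mathbf 1(b(L,x)\ge a)\,dx\,da=\Lambda(b).$$
Here and below,
$$\Lambda(b)=\lambda\,\mathbf E\int_0^S\gamma e^{\gamma x}b(L,x)\,dx,\qquad J(b)=\mathbf E\bigl[e^{\gamma(S-b(L,S))}\bigr]e^{\Lambda(b)}.$$
When $b$ does not depend on $x$, $C_WJ(b)$ is the tail constant computed in [18, Theorem 3.1].

**Definition 2.3.** Measure time from the start of the busy period. Let $t_0=0$ and $t_k=2^k$ for $k\ge1$. *Block $k$* consists of the busy period's arrivals in $[t_k,t_{k+1})$.

A *block policy* gives priority to earlier blocks and runs Boost within block $k$. It uses a boost function $b_k\le\sqrt k$ determined by the jobs that arrived before $t_k$.

All those jobs are complete when service of block $k$ begins, so $b_k$ may depend on their sizes.

Next we define the menus. Cut the label axis and the piece axis at the multiples of $2^{-m}$ in $[-m,m]$, using intervals that are open on the left. Let $\mathcal B_m$ consist of the boost functions that are constant on the resulting cells and take values in $\{0,2^{-m},\dots,m\}$. These menus increase with $m$, and $\log|\mathcal B_m|=2^{O(m)}$.

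For a function $f(l,s)$ and $k\ge1$, let
$$\hat\nu_k(f)=2^{-k}\sum_i f(l_i,s_i),$$
where the sum is over jobs arriving in $(0,2^k)$. For $\theta>0$, let
$$f_{b,\theta}(l,s)=e^{-\theta b(l,s)},\qquad g_{b,\theta}(l,s)=\int_0^s\theta e^{-\theta(s-x)}b(l,x)\,dx.$$

**Definition 2.4.** *AutoBoost* is the block policy with $b_0=0$ and the following $b_k$ for $k\ge1$. Let $\hat\gamma_k$ be the positive root of $\hat\nu_k(1-e^{-\theta s})=\theta$. By concavity there is at most one. If there is none, set $b_k=0$. Otherwise, let $b_k$ minimize the score
$$\hat J_k(b)=\hat\nu_k(f_{b,\hat\gamma_k})\exp\bigl(\hat\nu_k(g_{b,\hat\gamma_k})\bigr)$$
over $b\in\mathcal B_{\lfloor\sqrt k\rfloor}$, breaking ties in a fixed order.

AutoBoost is non-learning. Its definition uses a unit of time, but our results hold for any choice of unit.

### 2.4 Analysis tool: the tilted busy period

Start a busy period at time $0$ with a job of size $S_0$. Let $A(u)$ be the work arriving in $(0,u]$, and set
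$$X_u=S_0+A(u)-u.$$
The busy period ends at the first time $\zeta$ that $X$ hits $0$. We continue the input and $X$ past $\zeta$, so that every $b_k$ is defined. Let $\mathcal F_u$ be the history of the input, sizes included, through time $u$.

Because $\psi(\gamma)=\gamma$, the process $e^{\gamma X_u}/M$ is a mean-one martingale. It defines a law $\tilde{\mathbf P}$ by
$$\mathbf E[Ze^{\gamma X_u}]=M\,\tilde{\mathbf E}[Z]\qquad\text{for $\mathcal F_u$-measurable }Z\ge0.\tag{2.2}$$
Under $\tilde{\mathbf P}$, arrivals after time $0$ are Poisson with intensity
$$\tilde\nu(dl,ds)=\lambda e^{\gamma s}\,\mathbf P[L\in dl,S\in ds],$$
and $X$ has drift $\psi'(\gamma)-1>0$ [3, Chapter XIII]. Applying the change of measure at $\zeta$ gives $\tilde{\mathbf P}[\zeta<\infty]=1/M$, so
$$\tilde{\mathbf P}[\zeta=\infty]=\frac{\gamma}{\lambda M}.\tag{2.3}$$

Write $\tilde\nu(f)=\int f\,d\tilde\nu$. Substituting the definitions gives the identities behind AutoBoost:
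$$\tilde\nu(1-e^{-\gamma s})=\gamma,\qquad\tilde\nu(f_{b,\gamma})\exp\bigl(\tilde\nu(g_{b,\gamma})\bigr)=\lambda J(b).\tag{2.4}$$

## 3 Analysis of a block policy's tail constant

The next theorem says that a block policy only needs to choose well under the *tilted* law.

**Theorem 3.1.** *Consider a block policy in an M/G/1 satisfying Cramér's condition. Suppose $J_0$ is a constant such that for every $\varepsilon>0$,*
$$\tilde{\mathbf P}[J(b_k)>J_0+\varepsilon]=O(2^{-k}).$$
*Then the policy's tail constant is at most $C_WJ_0$.*

### 3.1 Approach: count late jobs in one busy period

Let $N(t)$ be the number of jobs in the busy period with response time above $t$. By the renewal-reward theorem,
$$\mathbf P[T>t]=(1-\rho)\mathbf E[N(t)].\tag{3.1}$$
The first job is served without interruption, so it contributes $\mathbf P[S>t]=o(e^{-\gamma t})$ to $\mathbf E[N(t)]$.

For the other jobs we use the Mecke formula [10]. We insert a tagged job with an independent pair $(L,S)$ at time $a$, find the probability that it belongs to the busy period and is late, and integrate against $\lambda\,da$. The quantities $X$ and $\zeta$ always exclude the tagged job. If $a\in[t_k,t_{k+1})$, the insertion does not affect $b_k$, and the tagged job belongs to the busy period only if $\zeta>t_k$.

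### 3.2 Bounding response times within a block

The first lemma adapts the crossing work bound of [18, Lemma 3.3].

**Lemma 3.2.** *Suppose the tagged job joins block $k$ at time $a$. Let $v=\max\{a-b_k(L,S),t_k\}$. Let $V$ be the other work that arrives after $v$ and has boosted arrival time at most $v$ under $b_k$. Then*
$$T\le(X_v-(a-v))^++V+S.$$

*Proof.* Call work *relevant* if it is present at time $v$, is counted in $V$, or belongs to the tagged job. Its total is $X_v+V+S$.

Every piece of a job present at time $v$ is in an earlier block or has boosted arrival time at most $v$. The pieces of the tagged job also have boosted arrival time at most $v$. While any of these pieces is waiting, the server therefore does only relevant work.

This covers the interval from $v$ to $v+\min\{X_v,a-v\}$, as well as the tagged job's whole stay. Hence $\min\{X_v,a-v\}+T\le X_v+V+S$. ∎

Given $\mathcal F_{t_k}$ and $(L,S)$, the time $v$ is fixed. The work $V$ is then independent of the input through time $v$, and it is distributed as $V_b$ with $b=b_k$.

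For a fixed $b$, take $W$, $V_b$, and $(L,S)$ independent, and define
$$Y_b=V_b+S-b(L,S),\qquad G_b(y)=e^{\gamma y}\,\mathbf E[(W+Y_b-y)^+].$$
Note that $\mathbf E[e^{\gamma Y_b}]=J(b)$. Below, factors written $2^{o(k)}$ depend only on $k$ and the queue.

**Lemma 3.3.** *For all boost functions $b\le\sqrt k$ and all real $y$, we have $J(b)\le2^{o(k)}$ and*
$$e^{\gamma y}\,\mathbf P[V_b+S>y]\le2^{o(k)}e^{-\eta|y|},\tag{3.2}$$
$$\Bigl|G_b(y)-\frac{C_W}{\gamma}J(b)\mathbf 1(y>0)\Bigr|\le2^{o(k)}e^{-\eta|y|}.\tag{3.3}$$

*Proof.* We have $V_b\le A(\sqrt k)$. So for $0\le\theta\le\gamma+\eta$,
$$\mathbf E[e^{\theta Y_b}]\le\mathbf E[e^{\theta(V_b+S)}]\le e^{\sqrt k\,\psi(\theta)}\mathbf E[e^{\theta S}]\le2^{o(k)}.$$
This bounds $J(b)$. It also gives (3.2) for $y\ge0$, by Markov's inequality with $\theta=\gamma+\eta$. For $y<0$, (3.2) holds because $\eta<\gamma$.

For (3.3), write $G_b(y)=\mathbf E[e^{\gamma Y_b}\phi(y-Y_b)]$. If $y>0$, the first inequality in (2.1) bounds the error by $ce^{-\eta y}\mathbf E[e^{(\gamma+\eta)Y_b}]$. If $y\le0$, the second bounds it by $ce^{\eta y}\mathbf E[e^{(\gamma-\eta)Y_b}]$. ∎

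These errors matter only when the backlog is near $t$ at a block boundary, which is unlikely.

**Lemma 3.4.** *If $0\le w_k\le2^{o(k)}$, then $\sum_kw_k\,\tilde{\mathbf E}[e^{-\eta|t-X_{t_k}|}]\to0$ as $t\to\infty$.*

*Proof.* Under $\tilde{\mathbf P}$, for $k\ge1$, the variable $X_{t_k}-S_0$ is a sum of $2^k$ nondegenerate i.i.d. terms with finite third moment, independent of $S_0$. By the Berry–Esseen theorem, $X_{t_k}$ lies in any given unit interval with probability $O(2^{-k/2})$.

The $k$th summand is therefore at most $2^{-k/2+o(k)}$, uniformly in $t$. Each summand tends to $0$ as $t\to\infty$, so dominated convergence applies. ∎

### 3.3 Tail constant of a block policy

*Proof of Theorem 3.1.* By Lemma 3.2, a late tagged job in block $k$ satisfies at least one of the following:

1. $V+S>t$.
2. $v=t_k$ and $X_{t_k}+V+S>t$.
3. $v=a-b_k(L,S)>t_k$ and $X_v+V+S-b_k(L,S)>t$.

We bound the contribution of each case to $e^{\gamma t}\mathbf P[T>t]$, using (3.1).

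*Case 1.* By (3.2), the contribution is at most
$$\lambda e^{-\eta t}\sum_k2^{k+1}2^{o(k)}\mathbf P[\zeta>t_k].$$
The bound $\mathbf P[\zeta>u]\le\mathbf E[e^{\gamma X_u/2}]$ decays exponentially in $u$, since $\psi(\gamma/2)<\gamma/2$. So the sum is finite and the contribution vanishes.

*Case 2.* This case requires $a\le t_k+\sqrt k$. By (2.2) and (3.2), its contribution is at most
$$\lambda M\sum_k\sqrt k\,2^{o(k)}\,\tilde{\mathbf E}[e^{-\eta|t-X_{t_k}|}],$$
which vanishes by Lemma 3.4.

*Case 3.* Let $p_b(y)=\mathbf P[Y_b>y]$. Change the variable of integration from $a$ to $v$. Block $k$ then contributes at most
$$\lambda(1-\rho)e^{\gamma t}\,\mathbf E\Bigl[\mathbf 1(\zeta>t_k)\int_{t_k}^{t_{k+1}}p_{b_k}(t-X_v)\,dv\Bigr].\tag{3.4}$$

To evaluate this, recall that the supremum of $A(u)-u$ is distributed as $W$. This process decreases at unit speed between jumps and tends to $-\infty$. After each downward passage through a level, it returns above that level with probability $\rho$. Its expected occupation density at level $z$ is thus $\mathbf P[W>z]/(1-\rho)$. Hence for $u\ge t_k$,
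$$(1-\rho)\,\mathbf E\Bigl[\int_u^\infty p_{b_k}(t-X_v)\,dv\Bigm|\mathcal F_u\Bigr]=e^{-\gamma(t-X_u)}G_{b_k}(t-X_u).$$
Use this at $u=t_k$ and $u=t_{k+1}$, and apply (2.2). Expression (3.4) becomes
$$\lambda M\,\tilde{\mathbf E}\Bigl[\mathbf 1(\zeta>t_k)\bigl(G_{b_k}(t-X_{t_k})-G_{b_k}(t-X_{t_{k+1}})\bigr)\Bigr].$$
Now apply (3.3) and sum over $k$. The errors vanish by Lemma 3.4. With $I_k=\mathbf 1(X_{t_k}<t\le X_{t_{k+1}})$, we obtain
$$e^{\gamma t}\mathbf P[T>t]\le o(1)+\frac{\lambda MC_W}{\gamma}\sum_k\tilde{\mathbf E}\bigl[\mathbf 1(\zeta>t_k)J(b_k)I_k\bigr].\tag{3.5}$$

Fix $\varepsilon>0$ and $K\ge1$. Terms with $k<K$ vanish as $t\to\infty$. For $k\ge K$, the events $J(b_k)>J_0+\varepsilon$ contribute at most $\sum_{k\ge K}2^{-k+o(k)}$ in total.

For the rest, any two upcrossings of $t$ are separated by a downward step, so
$$\sum_{k\ge K}I_k\le1+\sum_{k\ge K}\mathbf 1(X_{t_{k+1}}<X_{t_k}).$$
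The $k$th event on the right has tilted probability $O(2^{-k})$, by Chebyshev's inequality and the positive drift. The limit superior of the sum in (3.5) is therefore at most
$$(J_0+\varepsilon)\,\tilde{\mathbf P}[\zeta>t_K]+\sum_{k\ge K}2^{-k+o(k)}.$$
Let $K\to\infty$ and then $\varepsilon\to0$. By (2.3), the tail constant is at most $C_WJ_0$. ∎

## 4 The benchmark set by tuned policies

In this section we bound the tail constant of every policy from below. As in [9], we replace a job's cost by a charge on each of its pieces, an idea that goes back to Weber's proof of the Gittins index theorem [16].

For a label $l$, let
$$Q_l(x)=\mathbf E[e^{\gamma\min\{S,x\}}-1\mid L=l],\qquad R_l(x)=\mathbf E[e^{\gamma S}\mathbf 1(S\le x)\mid L=l].$$
These are bounded in $x$ for almost every $l$, and we ignore the other labels. Let $\bar R_l$ be the least concave majorant of the curve $\{(Q_l(x),R_l(x)):0\le x\le\infty\}$. Let $H(l,x)$ be its left slope at $Q_l(x)$. Define
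$$b^*(l,x)=\frac1\gamma\log H(l,x),\qquad C^*=\frac\gamma\lambda\,C_W\,e^{\Lambda(b^*)}.$$
If the label determines the size, the majorant is a line and $b^*$ reduces to (1.2).

**Theorem 4.1.** *In an M/G/1 satisfying Cramér's condition, $C^*=C_WJ(b^*)<\infty$, and every policy $\pi$ of Section 2.2 has $C_\pi\ge C^*$.*

We first record three properties of $H$. Write $\bar F_l(x)=\mathbf P[S>x\mid L=l]$.

**Lemma 4.2.**

(a) *$b^*$ is a boost function.*

(b) *$\mathbf E[e^{\gamma(S-b^*(L,S))}]=\gamma/\lambda$.*

(c) *For $0<\theta\le\gamma$ and every nondecreasing $w\ge0$,*
$$\mathbf E[e^{\theta S}w(S)\mid L=l]\ge\int_0^\infty H(l,x)\,\theta e^{\theta x}w(x)\bar F_l(x)\,dx.$$

*Proof.* (a) The left slope of a concave function is nonincreasing and left-continuous. Also $R_l(\infty)-R_l(x)\ge Q_l(\infty)-Q_l(x)$. So the line of slope $1$ through the curve's right endpoint lies above the curve, which gives $H\ge1$.

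(b) Regard $R_l$ as a function of $q=Q_l(x)$. It is nondecreasing and right-continuous, hence upper semicontinuous.

For $c>0$, the set where the left slope of $\bar R_l$ is below $c$ is an interval $(q_c,Q_l(\infty)]$. Here $q_c$ is the largest maximizer of $\bar R_l(q)-cq$. It gives an extreme point of the region under $\bar R_l$, so upper semicontinuity implies $\bar R_l(q_c)=R_l(q_c)$.

Thus $dR_l$ and $d\bar R_l=H\,dq$ give equal mass to every superlevel set of $1/H$. It follows that $\int H^{-1}dR_l=Q_l(\infty)$. Averaging over labels gives $M-1=\gamma/\lambda$.

(c) By decomposing $w$ into level sets, it suffices to treat $w(x)=\mathbf 1(x>z)$. Closing the half-line can only increase the left side. Integration by parts shows that the claim is then equivalent to
$$\bar F_l(z)\ge\int_z^\infty(H(l,x)-1)\,\theta e^{\theta(x-z)}\bar F_l(x)\,dx.$$
Since $H\ge1$, the right side increases with $\theta$, so we may take $\theta=\gamma$. In that case the claim reads
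$$R_l(\infty)-R_l(z)\ge R_l(\infty)-\bar R_l(Q_l(z)),$$
which holds because $\bar R_l$ is a majorant. ∎

*Proof of Theorem 4.1.* Lemma 4.2(b) gives $C^*=C_WJ(b^*)$. For the lower bound, fix $B>0$, let $b=\min\{b^*,B\}$, and take $0<\theta<\gamma$.

*Step 1: charge the pieces.* Tag a job arriving at time $0$, and condition on everything except its size. Let $D(s)$ be its departure time if its size is $s$. By the rule in Section 2.2, its piece $x\le S$ is finished at time $D(x)$, and $D(x)-x$ is nondecreasing. Apply Lemma 4.2(c) with $w(x)=e^{\theta(D(x)-x)}$. Since $H\ge e^{\theta b}$,
$$\mathbf E[e^{\theta T_\pi}]\ge\mathbf E\int_0^S\theta e^{\theta(D(x)+b(L,x))}\,dx.\tag{4.1}$$

*Step 2: bound the old work.* For $y\ge B$, let $U(y)$ be the stationary amount of unfinished work whose boosted arrival time is at least $y$ in the past. The tagged job's piece $x$ is counted from time $y-b(L,x)\ge0$ until time $D(x)$. Campbell's formula [4] gives
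$$\mathbf E[U(y)]=\lambda\,\mathbf E\int_0^S(D(x)+b(L,x)-y)^+\,dx.$$

Now observe $U(y)$ at time $y$. The work present at time $0$ is at least $W$ under any policy, and all of it has boosted arrival time at most $0$. So does the crossing work $V_b$, which is independent of $W$ and arrives by time $B\le y$. At most $y$ units are served in between. Hence
$$\mathbf E[U(y)]\ge\mathbf E[(W+V_b-y)^+]=e^{-\gamma y}\,\mathbf E[e^{\gamma V_b}\phi(y-V_b)].$$

*Step 3: take limits.* Combine these facts with (4.1) and the identity $e^{\theta z}=\theta^2\int_{\mathbb R}e^{\theta y}(z-y)^+dy$. This yields
$$\lambda\,\mathbf E[e^{\theta T_\pi}]\ge\theta^3\int_B^\infty e^{-(\gamma-\theta)y}\,\mathbf E[e^{\gamma V_b}\phi(y-V_b)]\,dy.$$
As $y\to\infty$, the last expectation tends to $C_We^{\Lambda(b)}/\gamma$ by dominated convergence. Integrating the tail of $T_\pi$ gives the first inequality below, so
$$\gamma C_\pi\ge\limsup_{\theta\uparrow\gamma}(\gamma-\theta)\mathbf E[e^{\theta T_\pi}]\ge\frac{\gamma^2}{\lambda}C_We^{\Lambda(b)}.$$
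Letting $B\to\infty$ gives $C_\pi\ge C^*$. In particular, $C^*\le C_{\mathrm{FCFS}}=C_WM<\infty$. ∎

## 5 Proof of AutoBoost's strong tail optimality

**Theorem 5.1.** *In every M/G/1 satisfying Cramér's condition, and for every joint law of $(L,S)$, AutoBoost is strongly tail-optimal:*
$$C_{\mathrm{AutoBoost}}=\min_\pi C_\pi=C^*.$$

**Remark 5.2.** AutoBoost can beat FCFS even without labels. Suppose $L=0$ and $S$ has a nonincreasing hazard rate $h$. The curve in Section 4 is then concave with slope $h/\gamma$. With the probability density $q(x)=\lambda e^{\gamma x}\mathbf P[S>x]$,
$$\frac{C_{\mathrm{AutoBoost}}}{C_{\mathrm{FCFS}}}=\frac{\exp\bigl(\int q\log h\bigr)}{\int qh}.$$
This is a geometric mean divided by an arithmetic mean, so it is below $1$ unless $S$ is exponential.

To prove the theorem, we show that the menus are rich enough and that the scores are accurate.

**Lemma 5.3.** $\lim_{m\to\infty}\min_{b\in\mathcal B_m}J(b)\le J(b^*)$.

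*Proof.* Suppose uniformly bounded boost functions converge for almost every $l$ and every $x$. Then their values of $J$ converge, by dominated convergence. We approximate $b^*$ in three stages.

First, $J(\min\{b^*,B\})\to J(b^*)$ as $B\to\infty$. Here the first factor of $J$ converges by dominated convergence and the second by monotone convergence. Fix $B$, let $b=\min\{b^*,B\}$, and put $b(l,0)=B$.

Second, replace $x$ by the left endpoint of its cell in the $n$th grid. By left-continuity, the resulting boost functions converge to $b$ as $n\to\infty$. Fix $n$.

Third, for $m\ge\max\{n,B\}$, take the conditional expectation given the label's cell in the $m$th grid. Round it down to a multiple of $2^{-m}$, and use the value $0$ on null cells. Both operations preserve monotonicity in $x$, so the result lies in $\mathcal B_m$. As $m\to\infty$, martingale convergence recovers the second-stage function for almost every label, on each of its finitely many piece cells. ∎

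**Lemma 5.4.** *Outside an event of $\tilde{\mathbf P}$-probability $O(2^{-k})$, the root $\hat\gamma_k$ exists, $|\hat\gamma_k-\gamma|=O(2^{-k/4})$, and*
$$\max_{b\in\mathcal B_{\lfloor\sqrt k\rfloor}}\Bigl|\log\frac{\hat J_k(b)}{\lambda J(b)}\Bigr|\le2^{-k/4+o(k)}.$$

*Proof.* We may assume $k$ is large. Let $m=\lfloor\sqrt k\rfloor$ and $\delta=2^{-k/4}$. For a fixed $f$ with $0\le f\le1$, Bernstein's inequality for Poisson sums gives
$$\tilde{\mathbf P}\bigl[|\hat\nu_k(f)-\tilde\nu(f)|>\delta\bigr]\le2\exp\Bigl(-\frac{2^k\delta^2}{2\lambda M+1}\Bigr).$$
Let $\theta_\pm=\gamma\pm2\delta/(1-\rho)$. Apply the inequality to the constant $1$, to $1-e^{-\theta_\pm s}$, and to $f_{b,\gamma}$ and $g_{b,\gamma}/m$ for each $b\in\mathcal B_m$.

There are $\exp(2^{o(k)})$ such functions, while $2^k\delta^2=2^{k/2}$. So all the deviations are at most $\delta$ outside an event of probability $O(2^{-k})$. Assume from now on that they are.

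The function $\theta\mapsto\tilde\nu(1-e^{-\theta s})-\theta$ vanishes at $\gamma$ by (2.4). Its derivative there is $\tilde\nu(se^{-\gamma s})-1=\rho-1$. It is therefore above $\delta$ at $\theta_-$ and below $-\delta$ at $\theta_+$. Its empirical version changes sign between these points, so $\hat\gamma_k\in(\theta_-,\theta_+)$.

Next, $|\partial_\theta f_{b,\theta}|\le m$ and
$$|\partial_\theta g_{b,\theta}|\le m\int_0^\infty(1+\theta y)e^{-\theta y}dy=\frac{2m}{\theta}.$$
Also $\hat\nu_k(1)\le\lambda M+1$. Hence $\hat\nu_k(f_{b,\hat\gamma_k})$ and $\hat\nu_k(g_{b,\hat\gamma_k})$ are within $O(m\delta)$ of $\tilde\nu(f_{b,\gamma})$ and $\tilde\nu(g_{b,\gamma})$, respectively, uniformly in $b$.

Finally, $\tilde\nu(f_{b,\gamma})\ge\lambda e^{-\gamma m}$. By (2.4), the logarithmic error is $O(me^{\gamma m}\delta)=2^{-k/4+o(k)}$. ∎

*Proof of Theorem 5.1.* Outside the exceptional event of Lemma 5.4, the minimizer of $\hat J_k$ satisfies
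$$J(b_k)\le(1+o(1))\min_{b\in\mathcal B_{\lfloor\sqrt k\rfloor}}J(b),$$
where the $o(1)$ term is deterministic. By Lemma 5.3, the hypothesis of Theorem 3.1 holds with $J_0=J(b^*)$. Thus $C_{\mathrm{AutoBoost}}\le C_WJ(b^*)=C^*$. Theorem 4.1 shows that no policy has a smaller constant. ∎

If the scheduler knows that labels are exact sizes, it can do without the menus.

**Corollary 5.5.** *Assume Cramér's condition and $L=S$. Let $\beta_\theta(s)=-\theta^{-1}\log(1-e^{-\theta s})$. The block policy with $b_k=\min\{\beta_{\hat\gamma_k},\sqrt k\}$, and $b_k=0$ when $\hat\gamma_k$ is undefined, is strongly tail-optimal.*

*Proof.* For $\theta\ge\gamma/2$, we have $\beta_\theta\le\beta_{\gamma/2}$, and so $\beta_\theta(s)(e^{\gamma s}-1)\le(2/\gamma)(e^{\gamma s/2}+1)$. By dominated convergence, $J(\min\{\beta_\theta,\sqrt k\})\to J(\beta_\gamma)=J(b^*)$ as $\theta\to\gamma$ and $k\to\infty$. Now apply Lemma 5.4 and Theorems 3.1 and 4.1. ∎

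## 6 Tuning can be necessary without Cramér's condition

One might suspect that learning is free whenever busy periods are long. We show that this is false, even for light tails. Without Cramér's condition, a large backlog can come from a single job, and serving other jobs in order to learn about them delays it.

Fix a small $\varepsilon>0$. For $d\in\{1,2\}$, *queue $d$* has two kinds of jobs.

- *Short* jobs arrive at rate $\varepsilon$. They have label $0$ and size $d$.
- *Long* jobs of size $s\ge1$ arrive with intensity $\varepsilon^2r(s)\,ds$, where $r(s)=e^{-s}s^{-2}$. They are labeled with their sizes.

The two queues have the same arrival rate $\lambda$ and the same label distribution. In both, $\psi(1)<1$ and $\psi(\theta)=\infty$ for $\theta>1$. So sizes have an exponential moment, but Cramér's condition fails. The natural scale of the tail is now $r(t)$, and we define the tail constant in queue $d$ by
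$$K_{\pi,d}=\limsup_{t\to\infty}\frac{\lambda\,\mathbf P[T_\pi>t]}{\varepsilon^2r(t)}.$$

**Theorem 6.1.** *For all sufficiently small $\varepsilon$, every non-learning policy $\pi$ has $K_{\pi,d}>\inf_{\pi'}K_{\pi',d}$ for at least one $d\in\{1,2\}$.*

The proof uses two standard facts about convolution-equivalent tails. First, suppose $Z_1,Z_2\ge0$ are independent and $\mathbf P[Z_i>t]/r(t)\to c_i\in[0,\infty)$. Then [13]
$$\mathbf P[Z_1+Z_2>t]/r(t)\to c_1\mathbf E[e^{Z_2}]+c_2\mathbf E[e^{Z_1}].$$
Second, because $\lambda\int_t^\infty\mathbf P[S>x]\,dx\sim\varepsilon^2r(t)$ and $\psi(1)<1$, we have [7]
$$\mathbf P[W>t]\sim\frac{1-\rho}{(1-\psi(1))^2}\,\varepsilon^2r(t).$$

*Proof.* Define
$$c_d(u)=\begin{cases}e^{d+u}-1,&-d<u<0,\\ \min\{e^d-1,\ e^{d-u}\},&u\ge0,\end{cases}\qquad\kappa_d=\int_{-d}^\infty c_d(u)\,du.$$

*Step 1: a tuned policy.* In queue $d$, run Boost with boost $0$ for long jobs and $\beta=-\log(1-e^{-d})$ for short jobs. The argument of Lemma 3.2, applied in steady state, gives $T\le(W-b(L,S))^++V_b+S$ with $W$, $V_b$, and $(L,S)$ independent.

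Here $V_b$ is $d$ times a Poisson variable of mean $\varepsilon\beta$. By the Pollaczek–Khinchine formula,
$$\mathbf E[e^W]=\frac{1-\rho}{1-\psi(1)}=1+\varepsilon(e^d-1-d)+O(\varepsilon^2).$$
By the two facts above, long jobs contribute at most $\mathbf E[e^W]\mathbf E[e^{V_b}]+O(\varepsilon^2)$ to the tail constant. Short jobs contribute at most $\varepsilon e^{d-\beta}+O(\varepsilon^2)$. Since $\kappa_d=(e^d-1-d)+\beta(e^d-1)+e^{d-\beta}$,
$$\inf_{\pi'}K_{\pi',d}\le1+\varepsilon\kappa_d+O(\varepsilon^2).\tag{6.1}$$

*Step 2: a bound for any policy.* Give each job the cost $e^T\mathbf 1(T>t)$. Integrating the tail shows that
$$K_{\pi,d}\ge\limsup_{t\to\infty}\varepsilon^{-2}\,t\,\lambda\,\mathbf E[e^{T_\pi}\mathbf 1(T_\pi>t)].\tag{6.2}$$

Consider a long job of size $x>t+7$ arriving at time $0$. Call a short job its *partner* if it arrives at a time $u\in(-d,7)$ and is the only other arrival in $[-9,9]$. A partner at $u$ occurs with density $\varepsilon e^{-18\lambda}=\varepsilon-O(\varepsilon^2)$.

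Charge the long job its own cost plus that of its partner, if it has one. No short job is charged twice, since the two long jobs would arrive within $9$ time units of each other.

The charge is always at least $e^x$. With a partner at $u$, it is at least $e^x(1+c_d(u))$, for the following reasons.

- If $u<0$, the later of the two departures is at time at least $x+d+u$, and that job arrived by time $0$.
- If $u\ge0$ and the long job departs last, its cost is at least $e^{x+d}$.
- If $u\ge0$ and the partner departs last, the total cost is at least $e^x+e^{x+d-u}$.

In each case the jobs counted have response time above $t$.

*Step 3: the extra cost of not knowing $d$.* Condition on $x$, on a partner at $u\in[0.2,0.3]$, and on the system being empty at time $-9$. The last event has probability $1-O(\varepsilon)$, independently of the others. The long job then starts a busy period.

Let $E$ be the event that some short job has received one unit of service in this busy period by the time the long job departs. Until a short job reaches one unit, the two queues look identical. So under a non-learning policy, $E$ has the same conditional probability in both.

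In queue 1, if $E$ fails, the partner departs last. The charge is then at least
$$e^x(1+e^{1-u})\ge e^x\bigl(1+c_1(u)+\tfrac14\bigr).$$
In queue 2, if $E$ occurs, the long job departs no earlier than $x+1$. The charge is then at least
$$e^x\min\{e^2,\ e+e^{2-u}\}\ge e^x\bigl(1+c_2(u)+\tfrac14\bigr).$$
These inequalities use $e^{0.7}-(e-1)>\frac14$ and $e^2-1-e^{1.8}>\frac14$.

Summed over the two queues, the expected charge is therefore at least $e^x$ times
$$2+\varepsilon\Bigl(\kappa_1+\kappa_2-(e+e^2)e^{-7}+\frac1{40}\Bigr)-O(\varepsilon^2),$$
uniformly in $x$ and $\pi$. The term $(e+e^2)e^{-7}<0.01$ accounts for omitting $u\ge7$.

Integrate against the arrival intensity $\varepsilon^2e^{-x}x^{-2}dx$ over $x>t+7$, and apply (6.2). This gives
$$K_{\pi,1}+K_{\pi,2}\ge2+\varepsilon(\kappa_1+\kappa_2+0.015)-O(\varepsilon^2).$$
For small $\varepsilon$, this exceeds the sum of the two bounds (6.1). ∎

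## 7 Conclusion

Under Cramér's condition, a model of the workload does not improve the best tail constant of the M/G/1. A busy period that produces a very late job reveals enough to schedule optimally, provided its data are treated as tilted. Without Cramér's condition, knowing the model can strictly help, even when job sizes are light-tailed.

### 7.1 Metrics beyond the tail constant

We have not determined how quickly AutoBoost's advantage appears as $t$ grows. A job that waits for time $t$ is scheduled using on the order of $t$ observations. In smooth parametric families, this suggests an unavoidable relative loss of order $1/t$. We leave that question open.

### 7.2 AutoBoost in practice

The doubling blocks and slowly growing menus were chosen to keep the proof short, and we have not simulated the policy. Theorem 3.1 applies to any rule for choosing $b_k\le\sqrt k$ that is accurate enough under the tilted law. This leaves room for more efficient estimators.

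## References

[1] V. Anantharam. How large delays build up in a GI/G/1 queue. *Queueing Systems* 5, 1989.

[2] S. Asmussen. Conditioned limit theorems relating a random walk to its associate, with applications to risk reserve processes and the GI/G/1 queue. *Advances in Applied Probability* 14, 1982.

[3] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[4] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[5] O. Boxma and B. Zwart. Tails in scheduling. *ACM SIGMETRICS Performance Evaluation Review* 34(4), 2007.

[6] N. Charlet and B. Van Houdt. γ-CounterBoost: Optimizing response time tails using job type information only. arXiv:2606.02311, 2026.

[7] P. Embrechts and N. Veraverbeke. Estimates for the probability of ruin with special emphasis on the possibility of large claims. *Insurance: Mathematics and Economics* 1, 1982.

[8] I. Grosof, K. Yang, Z. Scully, and M. Harchol-Balter. Nudge: Stochastically improving upon FCFS. *Proc. ACM Meas. Anal. Comput. Syst.* 5(2), 2021.

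[9] A. Harlev, G. Yu, and Z. Scully. A Gittins policy for optimizing tail latency. *Proc. ACM Meas. Anal. Comput. Syst.* 9(2), 2025.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] Y. Li et al. Beyond prediction: Tail-aware scheduling for LLM inference. arXiv:2606.18431, 2026.

[12] J. Nair, A. Wierman, and B. Zwart. Tail-robust scheduling via limited processor sharing. *Performance Evaluation* 67(11), 2010.

[13] A. G. Pakes. Convolution equivalence and infinite divisibility. *Journal of Applied Probability* 41, 2004.

[14] S. Ramakrishna, A. Harlev, and Z. Scully. Empirical Gittins: M/G/1 scheduling from job size samples. *ACM SIGMETRICS Performance Evaluation Review*, 2025.

[15] Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. *ITCS*, 2022.

[16] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4), 1992.

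[17] A. Wierman and B. Zwart. Is tail-optimal scheduling possible? *Operations Research* 60(5), 2012.

[18] G. Yu and Z. Scully. Strongly tail-optimal scheduling in the light-tailed M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* 8(2), Article 27, 2024.
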